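\documentclass[12pt]{article}
\usepackage{algorithm, algpseudocode}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nxt}{next}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf The trade-off between passes and memory in archetypal analysis and non-negative matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Separable non-negative matrix factorization (NMF) and separable archetypal analysis ask for the $k$ extreme points of a data cloud. Damle and Sun find them in one pass by maximizing random linear functions, at a cost that grows rapidly as the simplicial constant $\alpha$ shrinks. We determine the cost of the problem itself. With $r$ passes, the optimal memory is $k^{\Theta(1+1/(\alpha^2r^3))}$, up to a factor logarithmic in the number of points. Thus random linear functions have an exponent of the optimal order for one pass, and $\Theta(\alpha^{-2/3})$ passes are necessary and sufficient for memory polynomial in $k$. Noise changes the law. If the noise level is any fixed fraction of $\alpha$, the factor $r^3$ drops to $r^{1+o(1)}$, and polynomial memory requires $\alpha^{-2+o(1)}$ passes. The lower bounds are unconditional. The main algorithm rests on a dimension-free inequality for the near-maximizers of a random linear function.
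\end{abstract}

\section{Introduction}

Archetypal analysis \cite{cutler} and non-negative matrix factorization \cite{lee} describe the rows of a data matrix $X\in\reals^{n\times p}$ as mixtures of $k$ prototypes. In the separable case \cite{donoho, arora} the prototypes are themselves rows. After normalization they are the extreme points of the data cloud, and once they are known, one pass over the data gives the mixing weights.

For data that do not fit on one machine, the number of passes is the main cost. Greedy methods spend one pass on each extreme point. Damle and Sun \cite{damle} proposed to find all the extreme points in a single pass by maximizing many random linear functions at once. The number of functions is governed by the smallest solid angle of a normal cone, and this angle can be extremely small when a point protrudes only slightly from the hull of the others.

This leaves three questions. Is the cost a defect of random linear functions, or must every one-pass method pay it? How much of it can be removed by more passes? Does the answer survive noise? We answer all three.

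\subsection{Separability, passes and memory}

We identify $X$ with the set of its rows, and we assume that they lie in the Euclidean unit ball. A subset $Q\subset X$ is an \emph{$\epsilon$-hull} if every row is within distance $\epsilon$ of $\conv(Q)$.

\begin{assumption}
\label{as:separable}
The matrix $X$ has an $\epsilon$-hull $H$ with at most $k$ points.
\end{assumption}

We call $\epsilon$ the noise level. When $\epsilon=0$, we take $H$ to be the set of extreme points. The \emph{simplicial constant} of $h\in H$ is its distance to $\conv(H\setminus\{h\})$.

An \emph{$r$-pass algorithm} reads the rows $r$ times in an arbitrary fixed order. It knows the parameters of the problem, has free access to a read-only random string, and must succeed with probability at least $2/3$. It writes its output in its memory as a list of rows, so an algorithm with $M$ bits outputs at most $M$ rows. Our upper bounds count stored vectors and assume exact arithmetic. Our lower bounds count bits and allow arbitrary computation. The hard instances have $p\le k$ and rational entries of $O(\log k)$ bits, so the choice of unit changes the exponent of $k$ by at most a constant.

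Throughout, $k\ge2$, $0<\alpha\le1$ and $r\ge1$. The letters $c$ and $C$ denote positive constants, which are absolute unless we say otherwise.

\begin{theorem}[Noiseless data]
\label{thm:noiseless}
Suppose Assumption \ref{as:separable} holds with $\epsilon=0$.
\begin{enumerate}
\item[(i)] There is an $r$-pass algorithm that finds an $\alpha$-hull and stores at most
\[
k^{C\left(1+\frac{1}{\alpha^2r^3}\right)}\log(2n)
\]
vectors. If every simplicial constant is at least $\alpha$, the same resources suffice to find $H$ exactly.
\item[(ii)] If $\alpha^2r^3\le c$ and $k\ge\alpha^{-8}$, every $r$-pass algorithm for either task uses at least $k^{c/(\alpha^2r^3)}$ bits. This holds even if $X$ is non-negative with unit row sums, $p\le k$, $\log n\le k$, and every simplicial constant is at least $\alpha$.
\end{enumerate}
\end{theorem}

The output alone may have $k$ rows, so the optimal exponent is $\Theta(1+1/(\alpha^2r^3))$ for every $r$. In particular, no method with a bounded number of passes improves on the order of the exponent achieved by random linear functions. With $O(\alpha^{-2/3})$ passes, a number that does not depend on $k$, $n$ or $p$, the exponent becomes an absolute constant.

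\begin{theorem}[Noisy data]
\label{thm:noisy}
Suppose Assumption \ref{as:separable} holds with $\epsilon=\nu\alpha$.
\begin{enumerate}
\item[(i)] If $\nu\le1/16$, there is an $r$-pass algorithm that finds an $\alpha$-hull and stores at most $Ckr\log(2n)\,(nk^{1/\alpha^2})^{C/r}$ rows.
\item[(ii)] For all $\gamma,\nu\in(0,1)$ there is $c=c(\gamma,\nu)>0$ with the following property. If $\alpha^2r^{1+\gamma}\le c$ and $k\ge k_0(\alpha,\gamma,\nu)$, every $r$-pass algorithm that finds an $\alpha$-hull uses at least
\[
k^{c/(\alpha^2r^{1+\gamma})}
\]
bits. This holds even if $p\le k$, $n\le k^{1/\alpha^2}$, and every simplicial constant is at least $\alpha$.
\end{enumerate}
\end{theorem}

For $n\le k^{1/\alpha^2}$ and $k\ge1/\alpha$, part (i) gives memory $k^{O(1+1/(\alpha^2r))}$, so the two exponents agree up to the factor $r^\gamma$. Noise equal to any fixed fraction of the simplicial constant, however small, raises the number of passes needed for polynomial memory from $\alpha^{-2/3}$ to $\alpha^{-2+o(1)}$.

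Both theorems also hold in the distributed setting of \cite{damle}. There the rows are divided among nodes, a pass becomes a round in which a coordinator broadcasts and each node replies, and memory becomes message length. Two nodes suffice for the lower bounds.

\subsection{Related work on finding extreme points in few passes}

The closest earlier results fall into four groups.
\begin{enumerate}
\item Maximizing random linear functions goes back to Boardman \cite{boardman}. Damle and Sun \cite{damle} analyze the method through solid angles, which they bound in terms of $\alpha$ with a loss exponential in $k$. The random separating hyperplane theorem of Bhattacharyya, Kannan and Kumar \cite{bkk} makes the loss polynomial in $k$, of a degree that grows as $\alpha\to0$. The case $r\le2$ of Theorem \ref{thm:noiseless}(i) is essentially due to these papers.
\item The greedy methods of \cite{gillis, kumar, avta} select one point at a time. So does the algorithm of Blum, Har-Peled and Raichel \cite{bhr}, which finds an $O(\epsilon^{1/3})$-hull in $O(k/\epsilon^{2/3})$ iterations. Benson et al.\ \cite{benson} need one pass, but they keep a compressed copy of every candidate point.
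\item Blum et al.\ \cite{bbkly} study $\epsilon$-hulls of streams. They prove one-pass lower bounds for algorithms that store subsets of the input. They also give an $O(\log(1/\epsilon))$-pass algorithm in the plane, and an algorithm in fixed dimension that is correct in most directions. Exact planar hulls are treated in \cite{flt}.
\item The exponent $2/3$ is known from parallel convex optimization \cite{nemirovski, bubeck}. Those results count rounds of oracle calls for a single convex problem. They do not constrain an algorithm that reads the data, nor do they locate unknown extreme points.
\end{enumerate}
We know of no earlier bound on the number of passes in terms of $\alpha$ alone with memory a fixed polynomial in $k$. Nor do we know of an earlier multi-pass lower bound of this kind, or of a separation between noiseless and noisy data.

Several of our tools are borrowed. Lemmas \ref{lem:directions} and \ref{lem:progress} refine the geometric step of \cite{bhr}. Balancing two kinds of progress to save iterations is also the strategy of \cite{kos} for matrix games. The algorithm for noisy data uses the element sampling technique of streaming set cover \cite{dimv}. The lower bounds reduce from pointer chasing \cite{nw, yehudayoff, myz}. The noisy one also uses the local decoding of polynomial codes along lines (see \cite{yekhanin}), written as linear inequalities in the spirit of \cite{fwk}.

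\section{Residual pursuit}
\label{sec:pursuit}

Until Section \ref{sec:noisy-alg} the data are noiseless. Let $Q$ be the non-empty set of rows stored so far, and let $\Pi$ be the projection onto $\conv(Q)$. The \emph{residual} of a point and its \emph{direction} are
\[
d(x)=\norm{x-\Pi x},\qquad u(x)=\frac{x-\Pi x}{d(x)},
\]
with $u(x)=0$ if $d(x)=0$. The function $d$ is convex, and $u(x)$ is a subgradient at $x$.

We change the voting scheme of \cite{damle} in two ways. First, we add the residual to the random linear function:
\[
s_g(x)=d(x)+\sigma g^Tx,\qquad \Phi(g)=\max_{x\in X}s_g(x)=\max_{h\in H}s_g(h),
\]
where $g\sim\cN(0,I)$. Second, every row whose score is close to $\Phi(g)$ receives a vote. We store a net of the rows that receive many votes. An extreme point with few votes has a score that is usually well below the maximum. An extreme point with many votes has its residual reduced by the net. Together these facts force $\E\Phi$ down.

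\subsection{A prototype algorithm}

The algorithm takes an integer $t\ge1$, which controls the memory, and a target accuracy $\epsilon_0\in(0,1]$. Set
\[
K=16k,\quad D_0=\frac{4}{\sqrt t},\quad R=\frac{C_0}{(t\epsilon_0^2)^{1/3}},\quad m=\lceil12K\log(10n(1+R))\rceil,
\]
where $C_0$ is a large absolute constant. At scale $D\le D_0$ we use
\begin{equation}
\label{eq:parameters}
\eta=\frac18\left(\frac{D}{D_0}\right)^{2/3},\qquad \delta=\frac{D}{512\sqrt\eta},\qquad \sigma=\frac{D}{16\sqrt{\log K}}.
\end{equation}

\begin{algorithm}
\caption{Residual pursuit}
\label{alg:pursuit}
\begin{algorithmic}[1]
\State In one pass, put a row in $Q$ if it is farther than $D_0/2$ from all rows in $Q$.
\For{$D=D_0,D_0/2,D_0/4,\dots$ as long as $D>\epsilon_0$}
\Loop
\State Draw fresh independent $g_1,\dots,g_m\sim\cN(0,I)$.
\State In one pass, compute $\max_xd(x)$ and $\Phi(g_1),\dots,\Phi(g_m)$.
\State If $\max_xd(x)\le D/2$, go to the next scale.
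\State Call $x$ a \emph{candidate} if $s_{g_j}(x)\ge\Phi(g_j)-\eta D$ for at least $m/(2K)$ indices $j$.
\State In one pass, keep each candidate $x$ unless a row $y$ kept earlier in this pass has $\norm{x-y}\le\delta$ and $\norm{u(x)-u(y)}\le8\sqrt\eta$.
\State Add the kept rows to $Q$.
\EndLoop
\EndFor
\State Return $Q$.
\end{algorithmic}
\end{algorithm}

In the distributed setting, each node runs lines 1 and 8 on its own rows, and the coordinator applies the same rule to the union of the replies. This doubles the covering radii. The analysis below allows for the doubling.

\subsubsection{Relevant notions from convex geometry}

The solid angles of the normal cones of a polytope sum to one, so few points can often maximize a random linear function. We need a version of this fact for near-maximizers. Given a finite set $Z\subset\reals^p$, a function $f:Z\to\reals$ and $\tau\ge0$, define
\[
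\omega_\tau(z)=\Pr\Bigl(f(z)+g^Tz\ge\max_{z'\in Z}\,\bigl(f(z')+g^Tz'\bigr)-\tau\Bigr).
\]
For $f=0$ and $\tau=0$ these are the solid angles. For $\tau>0$ their sum can be large, but the sum of their squares is controlled.

\begin{lemma}[Near-maximizers]
\label{lem:votes}
If the points of $Z$ are at distance at least $\delta$ from one another, then
\[
\sum_{z\in Z}\omega_\tau(z)^2\le2\exp\left(\frac{16\tau}{\delta}\sqrt{\log|Z|}\right).
\]
In particular, if $\omega_\tau(z)\ge\theta$ for all $z\in Z$, then $|Z|\le4\theta^{-4}\exp(256\tau^2/\delta^2)$.
\end{lemma}

The bound involves neither the dimension nor the diameter of $Z$. Earlier work studies the number and the spread of the near-maximizers for a single draw of $g$ \cite{dez, ota}. Lemma \ref{lem:votes} concerns the near-maximizers common to two independent draws.

The next two lemmas use the parameters \eqref{eq:parameters} and assume $d\le D$ on $X$. The first says that the directions of near-maximizers fall into $k$ small caps. The second says that a row close to $h$ in both position and direction reduces the residual of $h$. All lemmas are proved in the supplementary material.

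\begin{lemma}
\label{lem:directions}
If $x\in X$ has $d(x)\ge D/8$ and $s_g(x)\ge\Phi(g)-\eta D$ for some $g$, then $\norm{u(x)-u(h)}\le4\sqrt\eta$ for some $h\in H$.
\end{lemma}

\begin{lemma}
\label{lem:progress}
Let $h,y\in X$ have residuals at least $D/8$. If $\norm{h-y}\le2\delta$ and $\norm{u(h)-u(y)}\le16\sqrt\eta$, then
\[
\dist\bigl(h,\conv(Q\cup\{y\})\bigr)\le d(h)-2^{-14}\eta D.
\]
\end{lemma}

The lemmas explain the cubic law. Lemma \ref{lem:votes} gives memory $k^{O(t)}$ when $\eta\lesssim\delta\sqrt t$, and Lemma \ref{lem:progress} requires $\delta\sqrt\eta\lesssim D$. The best rate of progress allowed by both conditions satisfies $\eta^3\approx tD^2$.

\begin{theorem}
\label{thm:pursuit}
With probability at least $0.9$, Algorithm \ref{alg:pursuit} makes at most $1+R$ passes and returns an $\epsilon_0$-hull with at most $(1+R)k^{Ct}$ rows.
\end{theorem}

\begin{proof}
We start with Maurey's sampling argument. Write a row as a mixture of extreme points and average $t$ independent draws from the mixture. The mean squared error is at most $1/t$, so every row is within $1/\sqrt t$ of an average of $t$ extreme points. Rows more than $2/\sqrt t$ apart need different averages. Hence line 1 stores at most $k^t$ rows. At the start of each scale we have $d\le D$, and at the end $d\le\epsilon_0$.

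Consider a \emph{step}, that is, an iteration that gets past line 6. Let $\bar\omega(x)=\Pr(s_g(x)\ge\Phi(g)-\eta D)$. By Chernoff's bounds, except with probability $ne^{-m/(12K)}\le0.1/(1+R)$, every row satisfies
\begin{equation}
\label{eq:candidates}
\bar\omega(x)\ge\frac1K\ \Longrightarrow\ x\text{ is a candidate}\ \Longrightarrow\ \bar\omega(x)\ge\frac1{4K}.
\end{equation}
We assume \eqref{eq:candidates} in the first $\lfloor R\rfloor+1$ steps, and show that there are at most $R$ steps.

\emph{Memory.} The event that $\sigma|g^Th|\le D/8$ for all $h\in H$ fails with probability at most $k/K^2<1/(4K)$. So each candidate $x$ satisfies $s_g(x)\ge\Phi(g)-\eta D$ for some $g$ in this event. For that $g$ we have $\Phi(g)\ge D/2-D/8$, and therefore
\[
d(x)\ge\frac{3D}{8}-\eta D-\frac D8\ge\frac D8.
\]
Lemma \ref{lem:directions} now assigns an extreme point to each candidate. Two kept rows with the same extreme point have directions within $8\sqrt\eta$, so they are more than $\delta$ apart. Apply Lemma \ref{lem:votes} to each such group, with $f=d/\sigma$, $\tau=\eta D/\sigma$ and $\theta=1/(4K)$. This is allowed because restricting the maximum to a group can only increase the probability of a vote. By \eqref{eq:parameters},
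\[
\frac{\tau^2}{\delta^2}=256\log K\cdot\frac{512^2\eta^3}{D^2}=2^{13}\,t\log K.
\]
Thus a step keeps at most $k^{Ct}$ rows.

\emph{Progress.} With probability at least $1-k/K\ge1/2$ over $g$, every $h\in H$ with $\bar\omega(h)<1/K$ has $s_g(h)<\Phi(g)-\eta D$. The other extreme points are candidates. By Lemma \ref{lem:progress}, the step lowers their scores by at least $2^{-14}\eta D$. No score increases, and $\Phi$ is a maximum over $H$. Hence $\E\Phi$ drops by at least $2^{-15}\eta D$.

Within a scale, $0\le\E\Phi\le D+\sigma\sqrt{2\log k}\le2D$. So the scale has at most $2^{16}/\eta$ steps and at most $2^{18}/\eta$ passes. The numbers $1/\eta$ grow geometrically, and their sum over all scales is $O((D_0/\epsilon_0)^{2/3})=O((t\epsilon_0^2)^{-1/3})$. For large $C_0$ there are at most $R$ passes after the first.
\end{proof}

\subsection{Simplicial constants and exact recovery}

The set $Q$ need not contain the extreme points. However, it determines a short list of linear functions that expose all of them.

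\begin{lemma}
\label{lem:exact}
Suppose every simplicial constant is at least $\alpha$ and $Q$ is an $(\alpha/50)$-hull. By solving $O(|Q|^2)$ convex feasibility problems that involve only $Q$, we can compute at most $|Q|$ linear functions such that every extreme point is the unique maximizer of one of them over $\conv(X)$.
\end{lemma}

For one or two passes we use a form of the random separating hyperplane theorem \cite{bkk}. It does not require separability. Let $\Gamma=\E\max_{x\in X}g^Tx$.

\begin{lemma}
\label{lem:rsh}
Let $x\in X$ and $Q\subset X$ satisfy $\dist(x,\conv Q)\ge\alpha$, and let $\lambda\ge\max\{1,4\Gamma/\alpha\}$. Then
\[
\Pr\Bigl(g^Tx\ge\max_{y\in Q}g^Ty+\frac{\lambda\alpha}2\Bigr)\ge e^{-4\lambda^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:noiseless}(i)]
We break ties lexicographically, so that the maximizer of a convex function over $X$ is an extreme point. If $r\ge k$, we find $H$ by starting from any such maximizer and repeatedly adding the row with the largest residual. Assume from now on that $r<k$.

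If $r\ge3$, run Algorithm \ref{alg:pursuit} with $\epsilon_0=\alpha/50$ and
\[
t=\left\lceil\frac{C_0^3}{\epsilon_0^2(r-2)^3}\right\rceil=O\left(1+\frac1{\alpha^2r^3}\right).
\]
Then $R\le r-2<k$. Abort if the bounds of Theorem \ref{thm:pursuit} are exceeded. One pass remains, and we use it to maximize the functions of Lemma \ref{lem:exact}.

If $r\le2$, line 1 with $t=\lceil16/\alpha^2\rceil$ gives an $\alpha$-hull. For exact recovery, apply Lemma \ref{lem:rsh} with $Q=H\setminus\{h\}$ and $\Gamma\le\sqrt{2\log k}$. Every solid angle is at least $k^{-128/\alpha^2}$. By a union bound, as in \cite{damle}, $\lceil k^{128/\alpha^2}\log(3k)\rceil$ random linear functions find $H$ in one pass with probability at least $2/3$.
\end{proof}

\subsection{An algorithm for noisy data}
\label{sec:noisy-alg}

With noise, $\Phi$ is no longer a maximum over $H$, and the error can exceed the progress of a step. We use a slower method, which covers a long list of random linear functions. The list is read from the random string and is not stored.

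\begin{proof}[Proof of Theorem \ref{thm:noisy}(i)]
If $r=1$, store every row. Let $r\ge2$. Write each row as $x=\bar x+e_x$, with $\bar x\in\conv(H)$ and $\norm{e_x}\le\alpha/16$. Then $\Gamma\le\sqrt{2\log k}+\alpha\sqrt{2\log n}$. Set
\[
\lambda=6\left(\frac{\sqrt{\log k}}\alpha+\sqrt{\log n}\right),\qquad N=\lceil e^{5\lambda^2}\rceil,
\]
and draw independent $g_1,\dots,g_N\sim\cN(0,I)$. Say that a row $y$ \emph{serves} $j$ if $g_j^Ty\ge\max_{x\in X}g_j^Tx-\lambda\alpha/4$.

Except with probability $nNe^{-8\lambda^2}<0.1$, we have $|g_j^Te_x|\le\lambda\alpha/4$ for all $j$ and $x$. Then every index is served by a point of $H$. Except with probability $n2^n\exp(-e^{\lambda^2})<0.1$, every pair $(x,Q)$ as in Lemma \ref{lem:rsh} is separated with margin $\lambda\alpha/2$ by some $g_j$. Then any set that serves all indices is an $\alpha$-hull.

Let $b=\lfloor N^{1/\lfloor r/2\rfloor}\rfloor+1$, and let $U$ be the set of indices not served by the current $Q$, which is initially empty. We shrink $U$ by a factor $b$ in two passes.

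The first pass draws $s$ independent uniform samples from $U$. For each sample, use a fresh random ordering of $[N]$. Maintain the earliest $j$ for which a row seen so far has $g_j^Tx>\max_{y\in Q}g_j^Ty+\lambda\alpha/4$, together with the best such row. At the end, $j$ is the first element of $U$ in the ordering, and the stored row maximizes $g_j^Tx$.

The second pass keeps a row if it serves at least $s/(4kb)$ samples that are not yet served. At most $4kb$ rows are kept. Afterwards each $h\in H$ serves fewer than $s/(4kb)$ of the remaining samples, so fewer than $s/(4b)$ samples remain. A fixed set of rows that leaves more than $|U|/b$ indices unserved achieves this with probability at most $e^{-s/(8b)}$. There are at most $(n+1)^{4kb}$ possible sets. So with
\[
s=\bigl\lceil8b\bigl(4kb\log(n+1)+\log(10r)\bigr)\bigr\rceil,
\]
adding the kept rows to $Q$ shrinks $U$ by a factor $b$, except with probability $0.1/r$. After $\lfloor r/2\rfloor$ repetitions $U$ is empty. We store $O(s+rkb)$ rows, and $\log N=O(\log n+\alpha^{-2}\log k)$, which gives the bound.

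In the distributed setting, each node runs the second pass with threshold $s/(8kb)$. The rows kept at the at most $k$ nodes that hold points of $H$ number at most $8k^2b$, and they leave fewer than $s/(8b)$ samples unserved. The coordinator picks any subset of the replies with these two properties, and we increase $s$ by a factor $2k$. Alternatively, at no extra cost in $k$, each node replies with a set of at most $k$ rows that serves the most new samples, and the coordinator takes the best reply; but this needs more rounds. We use the first method, so the distributed bound has $k^2$ in place of the leading factor $k$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Both lower bounds hide an archetype at the end of a chain of pointers. Let $t\ge4$ be even and let $q>t$ be prime. Let $\cC\subset\F_q^t$ be the Reed--Solomon code formed by evaluating the polynomials of degree less than $t/2$ at $t$ fixed points. It has $B=q^{t/2}$ codewords, and any two differ in more than $t/2$ positions.

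A \emph{word} is a sequence $v=(v_0,\dots,v_{l-1})$ of codewords, of length $|v|=l\le L$. Given $f_0,f_1:\cC\to\cC$, define $\nxt(v)=f_{l\bmod2}(v_{l-1})$, where $v_{-1}$ is a fixed codeword. The \emph{true path} is the word $a$ of length $L$ with $a_l=\nxt(a_{<l})$ for all $l$. We use the following theorem, which sharpens \cite{nw, yehudayoff}.

\begin{theorem}[{\cite[Corollary 1.3]{myz}}]
\label{thm:chasing}
Suppose one party holds $f_0$ and speaks first, and another holds $f_1$. A randomized protocol with at most $L-1$ messages that finds $a_{L-1}$ with probability at least $2/3$ communicates $\Omega(B/L)$ bits.
\end{theorem}

Our data sets have three kinds of rows:
\begin{enumerate}
\item \emph{public rows}, which do not depend on $f_0$ or $f_1$;
\item distinct \emph{leaves} $x_v$, one for each word of length $L$, which do not depend on them either;
\item for each word $v$ with $|v|<L$, a set of \emph{guards} $G(v,\nxt(v))$, whose size depends only on $|v|$.
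\end{enumerate}
We say that $x_v$ and $G(v,\nxt(v))$ are \emph{attached} to $v$. The guards on the true path will enclose every branch that leaves the path.

\begin{lemma}
\label{lem:reduction}
Suppose $L\ge2r+2$, and for all $f_0,f_1$ the leaf $x_a$ is farther than $\alpha$ from the hull of the other rows. Then every $r$-pass algorithm that finds an $\alpha$-hull uses $\Omega(B/(L^2\log B))$ bits.
\end{lemma}

\subsection{Noiseless}

Take an orthonormal basis $e_{l,i,\zeta}$, with \emph{level} $0\le l<L$, position $i\in[t]$ and symbol $\zeta\in\F_q$. Put
\[
z(v)=\frac1t\sum_{l<|v|}\sum_{i=1}^te_{l,i,v_{l,i}},\qquad E(l,c)=\{e_{l,i,\zeta}\mid\zeta\ne c_i\},\qquad \mu_l=L-l-\frac12.
\]
There are no public rows. The leaves are $x_v=z(v)$. For $|v|=l<L$, the guards are
\[
G(v,c)=\left\{z(v)+\tfrac12e+\mu_le'\ \middle|\ e\in E(l,c),\ e'\text{ a basis vector of level at least }l\right\}.
\]
Every row is non-negative and sums to $L$.

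\begin{lemma}
\label{lem:noiseless-instance}
These rows have at most $(Ltq)^2+1$ extreme points, and every simplicial constant is at least $1/(4\sqrt{Lt})$. The leaf $x_a$ is at least this far from the hull of all the other rows.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:noiseless}(ii)]
Let $L=2r+2$, and let $t$ be the largest even integer less than $1/(16\alpha^2L^3)$. For small $c$, this $t$ exceeds any prescribed constant, and $t=\Omega(1/(\alpha^2r^3))$. Also $Lt\le k^{1/4}/256$. Choose a prime $q\in[k^{1/4},2k^{1/4}]$, so that $p=Ltq\le\sqrt k/128$.

Divide all rows by $L$. They now have unit sums and lie in the unit ball. By Lemma \ref{lem:noiseless-instance} there are at most $k$ extreme points, and the distances in that lemma are at least $1/(4L^{3/2}\sqrt t)>\alpha$. Since $n\le(L+1)B^Lk$, we have $\log n\le k$. Lemma \ref{lem:reduction} gives
\[
M=\Omega\left(\frac{q^{t/2}}{L^2t\log q}\right),\quad\text{so}\quad M\ge q^{t/4}\ge k^{t/16}.
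\]
The set of extreme points is an $\alpha$-hull, so the bound applies to both tasks.
\end{proof}

\subsection{Noisy}

In the last construction a row records each earlier pointer separately. The records add up to mass $L$, and dividing by $L$ costs two of the three powers of $r$. We now replace them by a summary of bounded norm. The summary of a word dominates the summary of any prefix up to a factor $1-\theta$, and the noise absorbs the loss.

Fix $J=\lceil2/\gamma\rceil$ and $\theta=1/\lceil4/\nu\rceil$. In this subsection constants may depend on $J$ and $\theta$, but on nothing else. For an integer $b\ge2$, put
\[
L=b^J-1,\qquad s=\frac{2(J+1)b}{\theta},\qquad A=\frac8\theta.
\]
Assume $q>s$, and let $\Sigma=\{1,\dots,s\}\subset\F_q$. Write $l=\sum_{j=1}^Jl_jb^{j-1}$ in base $b$.

\paragraph{Probes.} A \emph{run of order $0$} is a singleton in $[0,L)$. For $1\le j\le J$, a \emph{run of order $j$} is an integer interval $[\kappa b^j,\kappa b^j+\ell b^{j-1})\subset[0,L)$, with integers $\kappa\ge0$ and $1\le\ell\le b$. It is \emph{full} if $\ell=b$, and runs of order $0$ are also full. The order is part of the data of a run.

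A \emph{probe} of a run $I$ of order $j$ is a triple $\rho=(I,i,\xi)$ with $i\in[t]$ and $\xi\in\Sigma^j$. Its value on a word $v$ with $I\subset[0,|v|)$ is
\[
\phi_\rho(v)=\sum_{l\in I}v_{l,i}\,\xi_1^{l_1}\cdots\xi_j^{l_j}\in\F_q.
\]
We write $(l,i)$ for the probe of order $0$ whose value is $v_{l,i}$. There are at most $b^{J-j+1}$ runs of order $j$, and hence at most $C_1tb^{J+1}$ probes, where $C_1=(J+1)(s/b)^J$ is a constant. Let $\Lambda$ be an integer with $\Lambda^2\ge C_1tb^{J+1}$.

Take orthonormal vectors $e_0$ and $e_{\rho,\zeta}$, for all probes $\rho$ and all $\zeta\in\F_q$. Define
\[
\bar e=\frac{e_0}\Lambda,\qquad d_{\rho,\zeta}=\bar e-e_{\rho,\zeta},\qquad w_v=\Lambda e_0+\sum_\rho e_{\rho,\phi_\rho(v)}\quad(v\in\cC^L).
\]
We call the vectors $d_{\rho,\zeta}$ \emph{tests}, because $w_v^Td_{\rho,\zeta}$ is $0$ if $\phi_\rho(v)=\zeta$ and $1$ otherwise. Note that $w_v^T\bar e=1$ and $\norm{w_v}\le\sqrt2\Lambda$.

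\paragraph{Valid inequalities.} Let $\cA$ consist of $0$, the negatives of all tests, and those vectors of the form
\begin{equation}
\label{eq:axiom}
\left(1-\frac bs\right)d^{(0)}-\frac1s\sum_{i=1}^sd^{(i)},\qquad d^{(0)},\dots,d^{(s)}\text{ tests},
\end{equation}
whose inner product with $w_v$ is non-positive for every $v\in\cC^L$. Write $x\preceq y$ if $x-y\in C\conv(\cA)$ for a constant $C$. Since $0\in\cA$, we may add or chain a bounded number of such relations, and scale them by bounded non-negative numbers. If $x\preceq y$, then $w_v^Tx\le w_v^Ty$ for all $v$.

\paragraph{Summaries.} Let $\Delta_I(v)$ be the average of $d_{\rho,\phi_\rho(v)}$ over the probes $\rho$ of $I$, and let $\Delta_\emptyset(v)=0$. For $0\le l\le L$, the intervals
\[
I_j(l)=\bigl[\,b^j\lfloor l/b^j\rfloor,\ b^{j-1}\lfloor l/b^{j-1}\rfloor\,\bigr),\qquad j=1,\dots,J,
\]
partition $[0,l)$, and $I_j(l)$ is empty or a run of order $j$. The \emph{summary} of a word is
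\[
T(v)=\sum_{j=1}^JA^j\,\Delta_{I_j(|v|)}(v).
\]
Its norm is bounded by a constant, and $w_{v'}^TT(v)=0$ whenever $v$ is a prefix of $v'$.

\begin{lemma}
\label{lem:summary}
If $v$ is a proper prefix of $v'$ and $|v|=l$, then
\[
(1-\theta)\bigl(T(v)+2\Delta_{\{l\}}(v')\bigr)\preceq T(v'),
\]
where $\{l\}$ has order $0$.
\end{lemma}

The point is that the loss $1-\theta$ is incurred once, however much longer $v'$ is than $v$.

\paragraph{The data.} The leaves and the guards are
\[
x_v=\bar e-T(v),\qquad G(v,c)=\{e_{(l,i),\zeta}-T(v)\mid i\in[t],\ \zeta\ne c_i\},\quad l=|v|.
\]
Let $y$ be a row attached to $v'$, and let $a'\in\cC^L$ be any word that does not have $v'$ as a prefix. Let $l$ be the first index with $v'_l\ne a'_l$, and put $v=a'_{<l}$. Let $\bar y$ be the average of $e_{(l,i),v'_{l,i}}-T(v)$ over the positions $i$ with $v'_{l,i}\ne a'_{l,i}$. Then $\bar y\in\conv G(v,a'_l)$. There are at least $t/2$ such positions, so
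\[
\bar e-T(v)-2\Delta_{\{l\}}(v')-\bar y
\]
is a convex combination of negatives of tests. Also $y\preceq\bar e-T(v')$. Lemma \ref{lem:summary} therefore gives
\begin{equation}
\label{eq:cover}
y-\theta\bar e\in(1-\theta)\bar y+C_2\conv(\cA)
\end{equation}
for an integer constant $C_2$. Since $w_{a'}^T\bar y=0$, it follows that
\begin{equation}
\label{eq:decoy}
w_{a'}^Ty\le\theta.
\end{equation}
In particular the leaves are distinct, because $w_v^Tx_v=1$.

For each $z\in\cA$, introduce a new unit vector $e_z$ orthogonal to all the others. The public rows are $(C_2/\theta)z\pm e_z$. Let $H$ consist of the public rows, the guards attached to prefixes of the true path $a$, and the leaf $x_a$. Every row has norm at most an integer constant $C_3$.

\begin{lemma}
\label{lem:noisy-instance}
The set $H$ is a $(\theta/\Lambda)$-hull, and its simplicial constants exceed $1/(2\Lambda)$. The leaf $x_a$ is farther than $1/(2\Lambda)$ from the hull of all the other rows.
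\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:noisy}(ii)]
Let $b$ be the least integer with $b^J\ge2r+3$. Then $L\ge2r+2$ and $b^{J+2}=O(r^{1+\gamma})$. Let $\Lambda=\lfloor1/(2C_3\alpha)\rfloor$, and let $t$ be the largest even integer with $C_1tb^{J+1}\le\Lambda^2$. For small $c$ we have $\Lambda\ge1/(4C_3\alpha)$, $t\ge8$, and
\[
\frac ts=\Omega\left(\frac1{\alpha^2r^{1+\gamma}}\right).
\]
Divide all rows by $C_3$. By Lemma \ref{lem:noisy-instance}, the noise level is at most $4\theta\alpha\le\nu\alpha$, and the other distances in that lemma exceed $\alpha$.

Choose a prime $q$ with $q\le k^{1/(2s+3)}\le2q$. The numbers $L$, $s$, $t$ and $\Lambda$ are bounded in terms of $\alpha$, $\gamma$ and $\nu$, so $q$ is as large as we wish compared with them once $k\ge k_0$. There are then at most $q^2$ tests, and $|\cA|\le q^{2s+2}+q^2+1$. Hence $|H|$ and $p$ are at most $q^{2s+3}\le k$. Since $Lt\le\Lambda^2\le1/(4\alpha^2)$, we also have $n\le k+(L+1)B^Ltq\le k^{1/\alpha^2}$. Lemma \ref{lem:reduction} gives
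\[
M=\Omega\left(\frac{q^{t/2}}{L^2t\log q}\right),\quad\text{so}\quad M\ge(2q)^{t/4}\ge k^{t/(8s+12)}\ge k^{c/(\alpha^2r^{1+\gamma})}.\qedhere
\]
\end{proof}

\section{Conclusion and discussion}

The simplicial constant governs the cost of finding archetypes for every algorithm, and it does so through two different laws.
\begin{enumerate}
\item \emph{Noiseless data:} the exponent of the memory falls like $1/(\alpha^2r^3)$. The optimal rate is attained by voting with random linear functions, once the residual is added to the score and near-maximizers are allowed to vote.
\item \emph{Noisy data:} the exponent falls only like $1/(\alpha^2r^{1+o(1)})$. The guarantee of residual pursuit does not extend to noise proportional to $\alpha$, and neither does that of any equally efficient method.
\end{enumerate}

These are worst-case results, and we have not tried to make the constants practical. The hard instances have at least $B^L$ rows, so they do not rule out few passes when the memory is a fixed power of $n$. The algorithm for noisy data takes time exponential in $\alpha^{-2}\log k$, and it matches the lower bound only when $n\le k^{O(1/\alpha^2)}$. It remains open to remove the factor $r^\gamma$, and to describe the transition between the two laws as $\epsilon/\alpha\to0$.

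\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{proof}[Proof of Lemma \ref{lem:votes}]
We use Ball's functional Santal\'o inequality \cite{ball, akm}: if $\varphi$ is even and convex on $\reals^p$, $0<\int e^{-\varphi}<\infty$, and $\varphi^*$ is its Legendre transform, then $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^p$.

We first show that if $Y\subset Z$ has $N$ points, $z_0\in Y$ and $\rho\ge0$, then
\begin{equation}
\label{eq:small-ball}
\Pr\Bigl(\max_{z\in Y}|g^T(z-z_0)|\le\rho\Bigr)\le\frac2N\exp\left(\frac\rho\delta\sqrt{8\log N}\right).
\end{equation}
Bounds that relate small ball probabilities to packing numbers go back to \cite{kuelbs}. The first integral below is a Wills functional, whose relation to packing numbers is studied in \cite{mourtada}.

Assume $N\ge2$, and let $\beta=\sqrt{8\log N}/\delta$. Put $Y'=\beta(Y-z_0)$, $V=\conv(Y'\cup-Y')$ and $\varphi(x)=\frac12\dist(x,V)^2$. Then $\varphi^*(x)=\frac12\norm x^2+\max_{y\in V}x^Ty$, so
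\[
(2\pi)^{-p/2}\int e^{-\varphi}\ \cdot\ \E\exp\Bigl(-\beta\max_{z\in Y}|g^T(z-z_0)|\Bigr)\le1.
\]
On the Voronoi cell of $y\in Y'$ we have $\varphi(x)\le\frac12\norm{x-y}^2$. The point $y+g$ leaves this cell with probability at most $\frac N2e^{-\beta^2\delta^2/8}=\frac12$. Summing over the cells, the first factor is at least $N/2$. The second factor is at least $e^{-\beta\rho}$ times the probability in \eqref{eq:small-ball}. This proves \eqref{eq:small-ball}.

Now let $F_g(z)=f(z)+g^Tz$, and let $Y(g)$ be the set of points at which $F_g$ is within $\tau$ of its maximum. For independent standard normal $g_1,g_2$,
\[
\sum_z\omega_\tau(z)^2=\E\,|Y(g_1)\cap Y(g_2)|.
\]
The vectors $\bar g=(g_1+g_2)/2$ and $\tilde g=(g_1-g_2)/2$ are independent, and $\sqrt2\,\tilde g$ is standard normal. Since $F_{\bar g}$ is the average of $F_{g_1}$ and $F_{g_2}$, we have $Y(g_1)\cap Y(g_2)\subset Y(\bar g)$. If the intersection contains a point $z$, then every $z'\in Y(\bar g)$ satisfies
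\[
\pm\tilde g^T(z'-z)=\bigl(F_{\bar g\pm\tilde g}(z')-F_{\bar g\pm\tilde g}(z)\bigr)+\bigl(F_{\bar g}(z)-F_{\bar g}(z')\bigr)\le2\tau.
\]
Thus $|\tilde g^T(z'-z_0)|\le4\tau$ for all $z',z_0\in Y(\bar g)$. Condition on $\bar g$, and apply \eqref{eq:small-ball} with $Y=Y(\bar g)$ and $\rho=4\sqrt2\tau$. The intersection has at most $N=|Y(\bar g)|$ points, and it is non-empty with probability at most $\frac2N\exp(16\tau\sqrt{\log|Z|}/\delta)$. The factors $N$ cancel, which proves the first claim.

For the second claim, take logarithms and use $16xy\le128x^2+y^2/2$:
\[
\log|Z|\le\log\frac2{\theta^2}+\frac{128\tau^2}{\delta^2}+\frac12\log|Z|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:directions}]
Write $x=\sum_h\lambda_hh$ as a convex combination of extreme points. The linear parts of the scores cancel, so
\[
\sum_h\lambda_hd(h)-d(x)=\sum_h\lambda_hs_g(h)-s_g(x)\le\eta D.
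\]
The optimality condition for the projection gives $u(x)^T(\Pi h-\Pi x)\le0$. Hence
\[
d(x)=\sum_h\lambda_h\,u(x)^T(h-\Pi x)\le\sum_h\lambda_hd(h)\,u(x)^Tu(h).
\]
Combining the two displays, $\sum_h\lambda_hd(h)\bigl(1-u(x)^Tu(h)\bigr)\le\eta D$. By convexity, $\sum_h\lambda_hd(h)\ge d(x)\ge D/8$. So some $h$ with $d(h)>0$ has $1-u(x)^Tu(h)\le8\eta$, that is, $\norm{u(x)-u(h)}^2\le16\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
The subgradient inequality at $y$ gives $u(y)^T(y-h)\ge d(y)-d(h)$. Since $32\delta\sqrt\eta=D/16$,
\[
u(h)^T(y-\Pi h)=d(h)+u(h)^T(y-h)\ge d(y)-32\delta\sqrt\eta\ge\frac D{16}.
\]
Also $\norm{y-\Pi h}\le2\delta+D\le2D/\sqrt\eta$. Take the point $z=\Pi h+\lambda(y-\Pi h)$ with $\lambda=\eta d(h)/(64D)\in[0,1]$. Then
\[
\norm{h-z}^2\le d(h)^2-\frac{\lambda d(h)D}8+\frac{4\lambda^2D^2}\eta=d(h)^2\left(1-\frac\eta{1024}\right).
\]
The distance drops by at least $\eta d(h)/2048\ge2^{-14}\eta D$.
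\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Assume $|H|\ge2$, and put $\epsilon_0=\alpha/50$. Call $w$ \emph{admissible} at $y\in Q$ if $\norm w\le1$ and $w^T(y-z)\ge-2\epsilon_0$ for all $z\in Q$. Call $y,y'\in Q$ \emph{apart} if there are $w$ admissible at $y$ and $w'$ admissible at $y'$ with
\begin{equation}
\label{eq:apart}
w^T(y-z)+w'^T(y'-z)\ge\alpha/2\quad\text{for all }z\in Q.
\end{equation}
For each $y\in Q$, choose if possible a vector $\hat w_y$ that is admissible at $y$ and satisfies $\hat w_y^T(y-y')\ge\alpha/2$ for all $y'$ apart from $y$. These are convex feasibility problems. We show that the vectors $\hat w_y$ have the required property.

Fix a representation $x=\sum_h\lambda_h(x)h$ of each row as a convex combination. For each $h\in H$ there is a unit vector $w_h$ with $w_h^T(h-h')\ge\alpha$ for all other $h'\in H$. Thus
\[
\ell_h(x):=w_h^T(h-x)\ge\alpha(1-\lambda_h(x)).
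\]
Call $y\in Q$ \emph{$h$-pure} if $\ell_h(y)\le2\epsilon_0$. Then $w_h$ is admissible at $y$, and $\lambda_h(y)\ge24/25$. We make three observations.
\begin{enumerate}
\item Each $h$ is within $\epsilon_0$ of a convex combination of $Q$. The mean of $\ell_h$ in this combination is at most $\epsilon_0$, so at least half the weight is on $h$-pure points.
\item If $y$ is $h$-pure and $y'$ is $h'$-pure with $h\ne h'$, they are apart. Indeed, with $w_h$ and $w_{h'}$, the left side of \eqref{eq:apart} is at least $\ell_h(z)+\ell_{h'}(z)-4\epsilon_0\ge\alpha-4\epsilon_0$.
\item If $\lambda_h(y)\ge1/4$ and $\lambda_h(y')\ge1/4$, they are not apart. For $w$ admissible at $y$, the affine function $w^T(y-x)+3\epsilon_0$ is non-negative on $\conv(X)$ and equals $3\epsilon_0$ at $y$. So it is at most $12\epsilon_0$ at $h$, and $w^T(y-h)\le9\epsilon_0$. The same holds for $y'$. But \eqref{eq:apart} would force the sum of the two terms at $h$ to be at least $\alpha/2-2\epsilon_0=23\epsilon_0$.
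\end{enumerate}

Fix $h$ and an $h$-pure point $y$, which exists by 1. By 3, every $y'$ apart from $y$ has $\lambda_h(y')<1/4$, so $w_h^T(y-y')\ge3\alpha/4-2\epsilon_0\ge\alpha/2$. Hence the problem that defines $\hat w_y$ is feasible. By 1 and 2, every extreme point $h'\ne h$ satisfies
\[
\hat w_y^T(y-h')\ge\frac12\cdot\frac\alpha2-\frac12\cdot2\epsilon_0-\epsilon_0>0.
\]
So no such $h'$ maximizes $\hat w_y$ over $\conv(X)$, and $h$ is the unique maximizer.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rsh}]
Choose a unit vector $w$ with $w^T(x-y)\ge\alpha$ for all $y\in Q$. Write $g=\xi w+g'$ with $g'\perp w$, so that $\xi$ and $g'$ are independent. The variable $\max_{y\in X}g'^T(y-x)$ is non-negative, and by Jensen's inequality its mean is at most $\Gamma$. So it is at most $2\Gamma\le\lambda\alpha/2$ with probability at least $1/2$. If also $\xi\ge\lambda$, then $g^T(x-y)\ge\lambda\alpha/2$ for all $y\in Q$. Finally,
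\[
\tfrac12\Pr(\xi\ge\lambda)\ge\tfrac12(2\pi)^{-1/2}e^{-(\lambda+1)^2/2}\ge e^{-4\lambda^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
The holder of $f_0$ forms the public rows, the leaves and the guards of words of even length. The holder of $f_1$ forms the remaining guards. They simulate an algorithm with $M$ bits by exchanging its memory $2r-1$ times, after which the second party knows the output. In the distributed model they exchange their replies instead, and both simulate the coordinator.

A correct output has at most $M$ rows and contains $x_a$. The second party lists the words $v$ for which $x_v$ is in the output and $v_l=f_1(v_{l-1})$ for all odd $l$. Of these, only $a$ is also consistent with $f_0$. The first party finds it and announces $a_{L-1}$. The protocol has $2r+1\le L-1$ messages and $O(ML\log B)$ bits. Now apply Theorem \ref{thm:chasing}.
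\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noiseless-instance}]
Consider a row attached to a word that is not a prefix of $a$, and let $l$ be the first index at which the two differ. The row equals $z(a_{<l})+y$, where $y\ge0$ has mass $L-l$ on the levels at least $l$, and mass at least $1/2$ on $E(l,a_l)$. So $y=\frac12y_1+\mu_ly_2$, where $y_1$ is a probability vector on $E(l,a_l)$ and $y_2$ is one on the levels at least $l$. The row therefore lies in $\conv G(a_{<l},a_l)$.

Index the points of $G(a_{<l},a_l)$ by the pairs $(e,e')$. If $e\ne e'$ and both lie in $E(l,a_l)$, the point is a convex combination of those indexed by $(e,e)$ and $(e',e')$. Let $H$ consist of $x_a$ and the remaining guards on the true path. Then $|H|\le(Ltq)^2+1$, and every row other than $x_a$ lies in $\conv(H\setminus\{x_a\})$.

For each $h\in H$ we give a vector $w$ with entries in $[0,1]$ and $\norm w^2\le Lt$. Define the \emph{deficit} of a row as $L-w^Tx=\sum_j(1-w_j)x_j$. It suffices to show that $h$ has deficit at most $1/4$ and the other points of $H$ have deficit at least $1/2$.

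For $h=x_a$, take $w=tz(a)$. The deficit of $h$ is $0$, and every guard in $H$ has mass at least $1/2$ where $w$ vanishes.

For $h=z(a_{<l})+\frac12e+\mu_le'$, take
\[
w=\begin{cases}tz(a_{<l})+e&\text{if }e'=e,\\ tz(a_{<l})+\frac12e+e'&\text{if }e'\notin E(l,a_l).\end{cases}
\]
The deficit of $h$ is $0$ or $1/4$. The other points of $H$ are of three kinds.
\begin{enumerate}
\item A guard of $a_{<i}$ with $i<l$ has mass at least $1/2$ on $E(i,a_i)$, where $w$ vanishes.
\item The leaf, and any guard of $a_{<i}$ with $i>l$, has mass $1/t$ on each of the $t$ coordinates that spell $a_l$. The vector $w$ vanishes on all but at most one of these.
\item Another guard of $a_{<l}$ is indexed by a pair $(\tilde e,\tilde e')\ne(e,e')$. If $\tilde e\ne e$, then $w$ vanishes at $\tilde e$. If $\tilde e'\notin\{e,e'\}$, then $w$ vanishes at $\tilde e'$, which has mass at least $\mu_l\ge1/2$. Otherwise $\tilde e=\tilde e'=e\ne e'$, and the deficit is $(\frac12+\mu_l)/2$.
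\end{enumerate}
In each case the deficit is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:summary}]
Every run below lies in $[0,|v'|)$, and we write $\Delta_I$ for $\Delta_I(v')$. This agrees with $\Delta_I(v)$ when $I\subset[0,l)$. Note that $0\preceq\Delta_I$.

\emph{One step.} Let $I\subset I'$ be runs, where $I'$ has order $j\ge1$, and $I$ either has order $j$ or is full of order $j-1$. We claim that
\begin{equation}
\label{eq:step}
(1-b/s)\Delta_I-\Delta_{I'}\in\conv(\cA).
\end{equation}
To a probe $\rho=(I,i,\xi)$ associate the \emph{line} of probes $(I',i,(\xi_1,\dots,\xi_{j-1},\zeta))$, $\zeta\in\Sigma$. On any word, the values along the line are those of a polynomial in $\zeta$ of degree less than $b$. This polynomial determines the value of $\rho$. If $I$ has order $j$, the value is a truncation of the polynomial evaluated at $\xi_j$. If $I$ is full of order $j-1$, the value is one of its coefficients.

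Consequently, any word in $\cC^L$ that disagrees with $v'$ on $\rho$ disagrees with it on more than $s-b$ probes of the line. So the vector \eqref{eq:axiom} formed from the tests of $v'$ at $\rho$ and along the line belongs to $\cA$. As $\rho$ ranges over the probes of $I$, the lines cover the probes of $I'$ equally often. Averaging gives \eqref{eq:step}.

\emph{Chains.} Let $I\subset I'$ be runs, where $I'$ has order $j\ge1$ and $I$ has order at most $j$. If the orders are equal, \eqref{eq:step} applies. Otherwise pass from $I$ to the full run of the same order that contains it, then through full runs of increasing order up to $j-1$, and then to $I'$. All these runs lie in $I'$, because $I'$ is a union of full runs of order $j-1$. There are at most $J+1$ steps, and $(1-b/s)^{J+1}\ge1-\theta/2$. Hence
\begin{equation}
\label{eq:chain}
(1-\theta/2)\Delta_I\preceq\Delta_{I'}.
\end{equation}

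\emph{Summing.} Let $l'=|v'|$, and let $j$ be the largest index with $l_j\ne l'_j$, so that $l_j<l'_j$. For $i>j$ we have $I_i(l)=I_i(l')$, and $(1-\theta)\Delta_{I_i(l)}\preceq\Delta_{I_i(l')}$. The remaining terms of $T(v)+2\Delta_{\{l\}}$ belong to $I_1(l),\dots,I_j(l)$ and $\{l\}$, all of which lie in $I_j(l')$. Their coefficients sum to
\[
2+\sum_{i=1}^jA^i\le A^j\left(1+\frac4A\right)=A^j\left(1+\frac\theta2\right).
\]
Since $(1-\theta)(1+\theta/2)\le1-\theta/2$, relation \eqref{eq:chain} shows that $1-\theta$ times their sum is $\preceq A^j\Delta_{I_j(l')}$. The terms of $T(v')$ with $i<j$ are $\succeq0$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noisy-instance}]
The hull of the public rows contains $(C_2/\theta)\conv(\cA)$. By \eqref{eq:cover} with $a'=a$, every row $y\notin H$ has $y-\theta\bar e\in\conv(H)$. Since $\norm{\bar e}=1/\Lambda$, the set $H$ is a $(\theta/\Lambda)$-hull.

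For the remaining claims it suffices to find a vector of norm at most $\sqrt2\Lambda$ whose inner product is $1$ with the given point and at most $1/4$ with its competitors. The distance is then at least $3/(4\sqrt2\Lambda)>1/(2\Lambda)$.

For a public row, use $\pm e_z$. For $x_a$, use $w_a$. Its inner product is at most $0$ with the public rows, $0$ with the guards on the true path, and at most $\theta\le1/4$ with all other rows, by \eqref{eq:decoy}.

Finally, let $h=e_{(l,i),\zeta}-T(a_{<l})$ with $\zeta\ne a_{l,i}$. Let $a'\in\cC^L$ be a random extension of $a_{<l}$ in which $a'_l$ is uniform among the codewords whose $i$th symbol is $\zeta$. Because $t\ge4$, every other symbol of $a'_l$ is uniform on $\F_q$. Use the vector $\E w_{a'}$. Its inner product with $h$ is $1$. It is at most $0$ with the public rows and with the guards of shorter prefixes of $a$, and at most $1/q$ with the other guards of $a_{<l}$. The remaining points of $H$ are attached to words that are not prefixes of $a'$, so \eqref{eq:decoy} bounds their inner products by $\theta$.
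\end{proof}

\end{document}
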